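\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Vpre}[1]{V^{\mathrm{pre}}_{\mathrm{#1}}}
\newcommand{\Vpost}[1]{V^{\mathrm{post}}_{\mathrm{#1}}}

\title{Limits to Enhancing ZFP: The Cost of Independent Errors\\ in Block Transform Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical analyses of decompressed data often treat the compression errors as independent. Fox and Lindstrom removed the quantization bias of the ZFP compressor by rounding, and they suggested that a transform with orthogonal rows would then make the errors i.i.d. In this paper, we show that it does not, and we determine what independence costs. We use their model of uniformly random discarded bits, fix the transform and the quantization step, neglect round-off and overflow, and allow arbitrary randomized corrections. For an orthonormal transform of size $n$ with a constant row and entries $O(n^{-1/2})$, such as the discrete cosine transform, the best encoder with independent errors has $\Theta(\log^2 n)$ times the mean square error of rounding. The factor becomes $\Theta(n)$ if the errors must be i.i.d., or if only the decoder may change. For ZFP's own transform in $d$ dimensions with unit step, rounding gives mean square error $4.0625^d/12$. The optimum lies between $16^d/12$ and $16^d/4$ for i.i.d.\ errors, and it is $(4.0985\ldots)^d$, up to a factor polynomial in $d$, for independent errors.
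\end{abstract}

\section{Introduction}\label{sec:intro}
A growing share of scientific data is stored only after lossy compression, so the compression error enters every later analysis. Confidence intervals and hypothesis tests are easiest to justify when that error has mean zero and is independent from one grid point to the next. It is therefore natural to ask whether a compressor can be modified to produce such errors, and how much accuracy must be given up.

We study this question for block transform compressors, and in particular for ZFP \cite{zfp}, which transforms blocks of $4^d$ values and discards the trailing bits of the coefficients. Lindstrom \cite{distrib} examined its error distribution empirically, Diffenderfer et al.\ \cite{errorzfp} bounded its error, and Hammerling et al.\ \cite{hammerling} found a bias and corrected it in the decoder. Fox and Lindstrom \cite{FL} derived the bias when the discarded bits are uniformly random. They showed that rounding in the encoder (\emph{precompression}) or an offset in the decoder (\emph{postcompression}) removes its dominant part. At the end of \cite[\S 8]{FL} they propose a further improvement: changing one row of the transform to make the rows orthogonal should, together with rounding, give i.i.d.\ errors.

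The errors of that variant are identically distributed, but some pairs have correlation $1/9$ (Section~\ref{sec:model}). Normalizing the rows removes the correlation, but by the Darmois--Skitovich theorem \cite{KLR} it does not remove the dependence. This leaves open what a better correction could do. We optimize over all corrections, in the error model of \cite{FL} with the transform and step fixed (Assumption~\ref{ass}).

Consider an orthonormal transform of size $n$ with a constant row and entries $O(n^{-1/2})$. Relative to rounding, the least mean square error is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Required errors & Precompression & Postcompression\\ \hline\hline
independent & $\Theta(\log^2 n)$ & $\Theta(n)$\\
i.i.d. & between $n$ and $3n$ & $\Theta(n)$\\ \hline
\end{tabular}
\end{center}
The two kinds of correction remove the bias equally well in this model, but only the encoder can remove dependence cheaply. To do so it must give different grid points different distributions. If independence is required only up to total variation distance $n^{-S}$, with $S\ge1$, the factor for the encoder is $\Theta(\log n\cdot\log(1+\min\{S,n\}))$. We also treat ZFP's own transform and the variant proposed in \cite{FL}. For ZFP with $d\le4$, i.i.d.\ errors at the accuracy of rounding require at least $d$ additional bit planes, and $d+1$ suffice.

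The closest earlier work comes from dithering and from lattice cryptography. Schuchman \cite{schuchman} and Kirac and Vaidyanathan \cite{KV} characterized suitable dither by the zeros of its characteristic function, which is our starting point. Zamir and Feder \cite{ZF} and Gariby and Erez \cite{GE} obtained asymptotically i.i.d.\ errors by choosing the lattice. Ling and Li \cite{LL} obtained prescribed error distributions by choosing the reconstruction points, and Kobus et al.\ \cite{KTG} approximated Gaussian errors using random rotations. For a fixed lattice, the smoothing parameter of Micciancio and Regev \cite{MR} gives nearly i.i.d.\ Gaussian errors; see \cite{DDRT} for other noise models. In our setting, Gaussian smoothing costs a factor of order $\log(n/\varepsilon)$ for distance $\varepsilon$, which diverges as $\varepsilon\to0$. Our construction replaces $S\log n$ by $\log n\cdot\log(1+S)$ at $\varepsilon=n^{-S}$ and remains finite at $\varepsilon=0$. We know of no earlier determination of the cost of exact independence for these transforms.

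The paper is arranged as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the error model and the corrections. Section~\ref{sec:tools} develops the lemmas. Section~\ref{sec:cost} combines them for general transforms, and Section~\ref{sec:zfp} does so for ZFP. Section~\ref{sec:numbers} evaluates the explicit bounds, and Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries: Notation and Lattice Theorems}\label{sec:prelim}
Table~\ref{tab:notation} lists the recurring symbols. Throughout, $n\ge2$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors. For a matrix $B$, $\|B\|_2$ is the spectral norm and $\|B\|_1$ is the largest $1$-norm of a column.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|c l c|}
\hline
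Symbol & Description & Location\\ \hline\hline
$A$, $B$ & invertible $n\times n$ forward transform and its inverse & \S\ref{sec:prelim}\\
$\Lambda$, $\Lambda^*$ & lattice of decodable blocks and its dual & \S\ref{sec:prelim}\\
$\phi_z$ & characteristic function of $z$ & \S\ref{sec:prelim}\\
$Q(a)$ & open box with half-widths $a_1,\dots,a_n$ & \S\ref{sec:prelim}\\
$L_d$, $\bar L_d$ & ZFP transform and its variant with orthogonal rows & \S\ref{sec:model}\\
$u$, $z$ & rounding error of the coefficients and error of the block & \S\ref{sec:model}\\
$V$ & mean square error per value & \S\ref{sec:model}\\
$\alpha_1$, $\alpha_2$, $\theta$ & constants of the ZFP lattice & \eqref{eq:alpha}\\ \hline
\end{tabular}
\end{table}

Let $\Lambda=B\Z^n$. Its dual $\Lambda^*=A^t\Z^n$ is generated by the rows of $A$. For a random vector $z$, write $\phi_z(y)=\E[e^{2\pi\ii\, y^tz}]$. We use the same notation for the Fourier transform of an integrable function.

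\begin{definition}
A random vector $z\in\R^n$, or its distribution, is \emph{admissible} if it is uniform modulo $\Lambda$. Equivalently, $\phi_z$ vanishes on $\Lambda^*\setminus\{0\}$. A box $Q(a)=\prod_i(-a_i,a_i)$ with all $a_i>0$ is \emph{empty} if it contains no nonzero point of $\Lambda^*$.
\end{definition}

Two published results are needed, and only for the upper bound in Theorem~\ref{thm:zfp}(ii). The determinant of a lattice is its covolume within its span. Call a lattice \emph{sparse} if each of its nonzero sublattices has determinant at least one.

\begin{theorem}[Stuhler, Grayson; see {\cite[Theorem 1.5 and Lemma 1.9]{CN}}]\label{thm:SG}
Let $N$ be a Euclidean lattice.
\begin{itemize}
\item[(i)] Among the nonzero sublattices $P$ that minimize $\det(P)^{1/\operatorname{rank}P}$, one contains all the others. It is primitive and invariant under every isometry of $N$.
\item[(ii)] If a primitive sublattice $N'$ and the projection of $N$ orthogonal to $N'$ are both sparse, then $N$ is sparse.
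\end{itemize}
\end{theorem}

\begin{theorem}[Regev and Stephens-Davidowitz \cite{RS}]\label{thm:RS}
If $N$ is a sparse lattice of rank $n$ and $t\ge10(\log_2n+2)$, then $\sum_{y\in N\setminus\{0\}}e^{-\pi t^2\|y\|_2^2}\le\frac12$.
\end{theorem}

\section{ZFP: The Error Model}\label{sec:model}
\subsection{The Transforms}
ZFP uses $n=4^d$ and $A=L_d=L^{\otimes d}$, where
\[
L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},
\qquad
L^{-1}=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.
\]
We write $\ell_1,\dots,\ell_4$ for the rows of $L$, viewed as column vectors. The columns of $L^{-1}$ have squared norms $4,5,4,\frac{13}4$. The second and fourth have inner product $\frac12$, and all other pairs are orthogonal. Hence
\begin{equation}\label{eq:Ldata}
|\det L|=\tfrac1{16},\qquad \|L^{-1}\|_2^2=\tfrac18(33+\sqrt{65}),\qquad \|L^{-1}\|_1=4 .
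\end{equation}

The variant $\bar L$ proposed in \cite[\S8]{FL} has second row $\frac1{16}(6,2,-2,-6)$, and $\bar L_d=\bar L^{\otimes d}$. The columns of $\bar L^{-1}$ are $(1,1,1,1)^t$, $\frac15(6,2,-2,-6)^t$, $(-1,1,1,-1)^t$, and $\frac15(-2,6,-6,2)^t$. They are orthogonal, so $\|\bar L^{-1}\|_2^2=\|\bar L^{-1}\|_1=4$. Both norms are multiplicative under Kronecker products.

\subsection{The Corrections}
As in \cite[\S8 and Appendix C]{FL}, we analyze the error caused by discarding bit planes. We scale the quantization step $\Delta$ to one, so all mean square errors are in units of $\Delta^2$. The following is assumed in every result.

\begin{assumption}\label{ass}
The input block $x$ satisfies $Ax=c-u$, where $c\in\Z^n$ is the vector of rounded coefficients and $u$ is uniform on $[-\frac12,\frac12]^n$ and independent of $c$. The step is fixed, arithmetic is exact, and any integer vector of coefficients can be stored.
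\end{assumption}

\begin{definition}
A \emph{precompression scheme} reconstructs $\tilde x=B\tilde c+w$, where $w$ is independent of $x$ and $\tilde c\in\Z^n$ is any randomized function of $(x,w)$. A \emph{postcompression scheme} computes $\tilde x$ from $c$ and from randomness independent of $x$. In both cases the error is $z=\tilde x-x$, and $V=\frac1n\E\|z\|_2^2$.
\end{definition}

The first class contains truncation, the rounding methods of \cite{FL}, stochastic rounding, error feedback, and subtractive and nonsubtractive dither. Our constructions in this class have $w=0$, so they leave the decoder unchanged. In the second class, replacing rounding by negabinary truncation only shifts the cube of $u$ by a constant, which the decoder can subtract.

We write $\Vpre{ind}$, $\Vpre{iid}$, and $\Vpre{white}$ for the infimum of $V$ over precompression schemes whose errors $z_1,\dots,z_n$ are, respectively, independent, i.i.d., and white (that is, with covariance a multiple of the identity). The quantities $V^{\mathrm{post}}$ are defined likewise. All of our constructions have mean-zero errors, while our lower bounds allow any mean.

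Plain rounding has $z=Bu$ and covariance $\frac1{12}BB^t$. Its mean square error is $\frac1{12}$ for orthonormal $A$, $\frac1{12}(\frac{65}{16})^d$ for $L_d$, and $\frac1{12}(\frac{18}5)^d$ for $\bar L_d$. For $\bar L$, the covariance of $z_1$ and $z_4$ is $\frac1{12}\cdot\frac25$, which gives the correlation $\frac19$ quoted in the introduction.

Lemma~\ref{lem:laws} identifies the attainable error distributions. Part (i) combines the dither condition of \cite{schuchman,KV} with sampling from a coset, as in \cite{GPV}.

\begin{lemma}\label{lem:laws}
\begin{itemize}
\item[(i)] The error distributions of precompression schemes are exactly the admissible ones. Each is attained with $w=0$.
\item[(ii)] The error distributions of postcompression schemes are exactly those of $Bu+\nu$ with $\nu$ independent of $u$. They are admissible.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $z=B(\tilde c-c)+Bu+w$, and $Bu$ is uniform modulo $\Lambda$ and independent of $w$. Conversely, let $Z$ be admissible. Given $x$, draw $z$ from the conditional distribution of $Z$ given $Z\equiv-x\pmod\Lambda$, and put $\tilde c=A(x+z)\in\Z^n$. Both $-x$ and $Z$ are uniform modulo $\Lambda$, so $z$ is distributed as $Z$.

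(ii) We have $z=Bu+(\tilde x-Bc)$, and the second term is independent of $u$. Conversely, the decoder can output $Bc+\nu$. Adding an independent vector preserves admissibility.
\end{proof}

\begin{lemma}\label{lem:det}
Let $z$ be admissible with covariance $\Sigma$, and let $Y$ be an $n\times k$ matrix with linearly independent columns in $\Lambda^*$. Then $\det(Y^t\Sigma Y)\ge(2\pi e)^{-k}$. If $k=1$, then $Y^t\Sigma Y\ge\frac1{12}$.
\end{lemma}
\begin{proof}
The characteristic function of $Y^tz$ vanishes on $\Z^k\setminus\{0\}$. Thus $Y^tz$ is uniform modulo $\Z^k$ and has a density bounded by one. Its differential entropy is therefore at least zero, and it is at most that of a Gaussian with the same covariance. For $k=1$, a density bounded by one has variance at least $\frac1{12}$.
\end{proof}

In particular, every coordinate of an admissible vector has positive variance. In lower bounds we may assume that all variances are finite.

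\section{Understanding Dependence in the Error}\label{sec:tools}
For independent errors, $\phi_z(y)=\prod_i\phi_{z_i}(y_i)$. Admissibility then requires that at every nonzero dual vector one of the $n$ factors vanishes. We first convert this condition into a statement about boxes.

\subsection{A Single Grid Point}
Lemma~\ref{lem:scalar} collects classical facts. The density in part (ii) is due to Bohman \cite{bohman}.

\begin{lemma}\label{lem:scalar}
\begin{itemize}
\item[(i)] Let $\xi$ be a real random variable with variance $\sigma^2$. If $4\sigma|t|<1$, then $\phi_\xi(t)\ne0$. If $2\pi\sigma|t|\le1$, then $|\phi_\xi(t)|\ge e^{-4\pi^2\sigma^2t^2}$.
\item[(ii)] For each $a>0$ there is an even density $f_a$ with variance $1/(4a^2)$ whose characteristic function vanishes for $|t|\ge a$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Assume $\E\xi=0$. The even function $\cos s-\pi/4+s^2/\pi$ decreases on $(0,\pi/2)$, vanishes at $\pi/2$, and increases afterwards, so it is nonnegative. Hence $\operatorname{Re}\phi_\xi(t)\ge\frac\pi4(1-16\sigma^2t^2)$. For the second claim, use $\cos s\ge1-s^2/2$, and $1-v\ge e^{-2v}$ for $0\le v\le\frac12$.

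(ii) Let $\psi(t)=\sqrt{2/a}\cos(\pi t/a)$ for $|t|\le a/2$ and zero otherwise, and let $f_a=\phi_\psi^2$. By Plancherel's theorem, $f_a$ has integral one and variance $\|\psi'\|_2^2/(4\pi^2)=1/(4a^2)$. Its characteristic function is $\psi*\psi$.
\end{proof}

\begin{lemma}\label{lem:box}
Let $\Omega$ be the infimum of $\frac1n\sum_ia_i^{-2}$ over empty boxes $Q(a)$. Then $\Omega/16\le\Vpre{ind}\le\Omega/4$.
\end{lemma}
\begin{proof}
If $z$ is admissible with independent coordinates of variances $\sigma_i^2$, then $\phi_z$ has no zero in the box with $a_i=1/(4\sigma_i)$. That box is therefore empty. Conversely, if $Q(a)$ is empty, then $\prod_if_{a_i}(z_i)$ is an admissible density. Apply Lemma~\ref{lem:laws}.
\end{proof}

\subsection{Empty Boxes}
Maximizing the volume of an empty box is Mordell's inverse problem; see \cite{SW}. Our objective $\sum a_i^{-2}$ is different, as it is sensitive to a few narrow sides. The next lemma shows that narrow sides are needed at every scale. Its proof applies the entropy method of Beck \cite{beck} and Spencer \cite{spencer} to sums of $s$ vectors, and then adds the results over $s$.

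\begin{lemma}\label{lem:lower}
Let $y^{(1)},\dots,y^{(m)}\in\R^n$ have entries of magnitude at most $\mu$, and let $J\ge0$ be an integer with $2^J\le m$. Suppose $Q(a)$ contains no vector $\sum_lk_ly^{(l)}$ with $k\in\Z^m$ and $0<\|k\|_1\le2^{J+1}$. Then
\[
224\,\mu^2\sum_{i=1}^na_i^{-2}\ \ge\ \sum_{j=0}^J\ln\frac m{2^j}.
\]
\end{lemma}
\begin{proof}
Fix $s=2^j$ with $0\le j\le J$, and fix $s$ disjoint groups of $\lfloor m/s\rfloor$ indices. Form a random $k$ by choosing, independently and uniformly, one index and one sign in each group, with all other entries zero. Its entropy is
\[
H(k)=s\ln(2\lfloor m/s\rfloor)\ge s\ln(m/s).
\]
Put $v=\sum_lk_ly^{(l)}$ and $q_i=\lfloor v_i/a_i+\frac12\rfloor$. If two values $k\ne k'$ gave the same $q$, then $v-v'$ would lie in $Q(a)$ with $\|k-k'\|_1\le2s$. So $q$ determines $k$, and
\begin{equation}\label{eq:subadd}
s\ln(m/s)\le\sum_iH(q_i).
\end{equation}

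Let $T=2|v_i|/a_i$. Then $q_i=0$ if $T<1$, and $|q_i|\le T$ otherwise, so $|q_i|\le\min\{T,T^4\}$. The random signs give $\E v_i^2\le s\mu^2$ and $\E v_i^4\le3s^2\mu^4$. With $\chi=4s\mu^2/a_i^2$, we obtain
\[
r:=\E|q_i|\le\min\{\chi^{1/2},3\chi^2\}.
\]
For $\lambda>0$, Gibbs' inequality and $e^\lambda-1\ge\lambda^2$ give
\[
H(q_i)\le\lambda r+\ln\sum_{l\in\Z}e^{-\lambda|l|}\le\lambda r+2\lambda^{-2}.
\]
Taking $\lambda=r^{-1/3}$ (the case $r=0$ is trivial) yields $H(q_i)\le3r^{2/3}\le7\chi\min\{\chi^{-2/3},\chi^{1/3}\}$. That is,
\[
\frac{H(q_i)}s\le\frac{28\mu^2}{a_i^2}\min\{\chi^{-2/3},\chi^{1/3}\}.
\]
When $j$ increases by one, $\chi$ doubles. The sum of the minimum over all $j$ is thus at most $(1-2^{-2/3})^{-1}+(1-2^{-1/3})^{-1}<8$. Divide \eqref{eq:subadd} by $s$ and sum over $j$.
\end{proof}

Lemma~\ref{lem:upper} provides the matching construction. The widths are random, with a distribution chosen so that a vector lies in the box with Gaussian probability.

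\begin{lemma}\label{lem:upper}
Let $D=\diag(D_1,\dots,D_n)$ be positive definite, with
\begin{equation}\label{eq:theta}
\sum_{y\in\Lambda^*\setminus\{0\}}e^{-y^tDy}\le\tfrac12 .
\end{equation}
Then $\Vpre{ind}\le\frac23(\ln n+2)\tr(D)/n$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the least value of $y^tDy$ on $\Lambda^*\setminus\{0\}$. Vectors occur in pairs $\pm y$, so $\lambda\ge\ln4>1$. Take independent $\xi_i$ with $\Pr(\xi_i>t)=e^{-2t}$ for $t\ge0$, and define $a_i$ by
\begin{equation}\label{eq:widths}
D_ia_i^2=\max\{\xi_i,\ \lambda/(2n)\}.
\end{equation}
Let $y\in\Lambda^*\setminus\{0\}$. The coordinates with $D_iy_i^2<\lambda/(2n)$ contribute at most $\lambda/2$ to $y^tDy$. Each other coordinate satisfies $|y_i|<a_i$ with probability $e^{-2D_iy_i^2}$. Hence
\[
\Pr(y\in Q(a))\le e^{\lambda-2y^tDy}\le e^{-y^tDy}.
\]
A union bound over the pairs $\pm y$ shows that $Q(a)$ is empty with probability at least $\frac34$. Moreover,
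\begin{equation}\label{eq:cost}
\E\Big[\frac1{D_ia_i^2}\Big]\le\frac{2n}\lambda\cdot\frac\lambda n+\int_{\lambda/(2n)}^\infty\frac{2e^{-2t}}t\,dt\le4+2\ln n .
\end{equation}
Conditioning on emptiness increases this expectation by a factor of at most $\frac43$. So some empty box has $\sum_ia_i^{-2}\le\frac83(\ln n+2)\tr D$. Apply Lemma~\ref{lem:box}.
\end{proof}

\subsection{Noise at the Decoder}
A decoder cannot alter the term $Bu$. It can only add noise, so we need a product distribution that has $Bu$ as an exact convolution factor.

\begin{lemma}\label{lem:post}
For every invertible $B$, $\Vpost{iid}\le C\big(\|B\|_1^2+\|B\|_2^2\ln n\big)$.
\end{lemma}
\begin{proof}
The decoder adds three independent noises. The first makes the coefficient errors nearly Gaussian. The second makes that Gaussian isotropic, as in \cite{peikert}. The third cancels the remaining dependence exactly.

\emph{Step 1.} Let $\gamma$ be the centered Gaussian density of variance $s^2=\ln(2n)\ge1$, and define
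\[
\Pi(t)=\sum_{k\in\Z}\gamma(t+k),\qquad p(t)=-\sum_{k\ge0}\gamma'\big(|t|+k+\tfrac12\big)\ge0 .
\]
For $T\ge0$ we have $\int_0^Tp=\sum_{k\ge0}[\gamma(k+\frac12)-\gamma(T+k+\frac12)]$. It follows that
\[
\int_{t-1/2}^{t+1/2}p=\gamma(t)+h(t),\qquad h(t)=\begin{cases}\Pi(\frac12)-\Pi(t),&|t|\le\frac12,\\0,&|t|>\frac12.\end{cases}
\]
Poisson summation gives $|h|\le5e^{-2\pi^2s^2}$. Let $v_1,\dots,v_n$ be independent with density $p/\int p$, and put $\tilde h(\omega)=\int h(t)e^{\omega t}\,dt$. For $\omega\in\mathbb C$,
\[
\E e^{\omega(u_j+v_j)}=e^{s^2\omega^2/2}R(\omega),\qquad R(\omega)=\frac{1+e^{-s^2\omega^2/2}\,\tilde h(\omega)}{1+\tilde h(0)} .
\]
The function $R$ is entire, even, and real on $\R$. For $|\omega|\le1$ we have $|e^{-s^2\omega^2/2}\tilde h(\omega)|\le9e^{-19s^2}$, and so $|R(\omega)-1|\le20e^{-19s^2}\le1/(2n)$.

\emph{Step 2.} Let $g$ be a centered Gaussian with covariance $s^2(\|B\|_2^2I-BB^t)$, and let $z'=B(u+v)+g$. If $b_j$ denotes column $j$ of $B$, then
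\begin{equation}\label{eq:zprime}
\phi_{z'}(y)=e^{-2\pi^2s^2\|B\|_2^2\|y\|_2^2}\,M(2\pi\ii y),\qquad M(\zeta)=\prod_{j=1}^nR(b_j^t\zeta).
\end{equation}
Put $r=1/\|B\|_1$. On the closed polydisc $\max_i|\zeta_i|\le r$ we have $|b_j^t\zeta|\le1$, so $|M-1|\le e^{1/2}-1<1$. There $\operatorname{Re}(1/M)>0$, and the Taylor series $1/M=\sum_km_k\zeta^k$, indexed by multi-indices $k$, has real coefficients and converges absolutely.

\emph{Step 3.} By Lemma~\ref{lem:smooth} there is a positive even density $f$ with variance at most $C/r^2$ and $|f^{(l)}|\le(r/3)^lf$ for all $l\ge0$. Define
\[
F(t)=\prod_if(t_i),\qquad G=\sum_km_k\,\partial^kF .
\]
The series is dominated by a constant multiple of $F$.

We show that $G>0$, using the Carath\'eodory representation of a sequence as moments on a circle. Fix $t\in\R^n$. Let $\zeta_i=re^{\ii\vartheta_i}$, where the $\vartheta_i\in[0,2\pi)$ are independent with densities
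\[
\frac1{2\pi}\Big(1+2\sum_{l\ge1}\frac{f^{(l)}(t_i)}{r^lf(t_i)}\cos l\vartheta\Big).
\]
These are nonnegative because $2\sum_{l\ge1}3^{-l}=1$. We have $\E\zeta_i^l=f^{(l)}(t_i)/f(t_i)$, so $G(t)=F(t)\,\E[1/M(\zeta)]$. Taking real parts gives $G(t)>0$.

Since $|2\pi\eta|^l|\phi_f(\eta)|\le\|f^{(l)}\|_1\le(r/3)^l$ for every $l$, the function $\phi_f(\eta)$ vanishes when $2\pi|\eta|>r/3$. Transforming $G$ term by term and using that $M$ is even, we get $\phi_G(y)M(2\pi\ii y)=\phi_F(y)$ for all $y\in\R^n$. At $y=0$ this shows that $G$ is a probability density. Adding noise with density $G$ to $z'$ gives, by \eqref{eq:zprime}, an error $z$ with
\[
\phi_z(y)=\prod_i\phi_f(y_i)\,e^{-2\pi^2s^2\|B\|_2^2y_i^2}.
\]
Its coordinates are i.i.d.\ and symmetric, with variance at most $C\|B\|_1^2+s^2\|B\|_2^2$.
\end{proof}

\subsection{The ZFP Lattice}
Because $L$ is not orthogonal, it pays to give the outer points of a block more variance than the inner points. The right weights are
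\begin{equation}\label{eq:alpha}
\alpha_1=\frac{64+4\sqrt{231}}{25},\qquad\alpha_2=64-4\sqrt{231},\qquad\theta=\frac{\alpha_1+\alpha_2}2=\frac{832-48\sqrt{231}}{25}=4.0985\ldots
\end{equation}
They satisfy $\alpha_1\alpha_2=16$, $25\alpha_1+\alpha_2=128$, and $\alpha_1>\alpha_2>2$. Let $D_*=\diag(\alpha_1,\alpha_2,\alpha_2,\alpha_1)$, and let $\Gamma$ be the lattice $L^t\Z^4$ with squared norm $y^tD_*y$. The symmetry argument below follows Coulangeon and Nebe \cite{CN}.

\begin{lemma}\label{lem:sparse}
The lattice $\Gamma^{\otimes d}$ is sparse for every $d\ge1$.
\end{lemma}
\begin{proof}
Since $\Z$ is sparse, it suffices to show that $\Gamma\otimes N$ is sparse whenever $N$ is. The lattice $\Gamma$ is the orthogonal sum of $\Gamma_o=\Z\ell_2+\Z\ell_4$ and $\Gamma_e=\Z\ell_1+\Z\ell_3$. By Theorem~\ref{thm:SG}(ii), we may treat them separately.

In $\Gamma_o$, the vector $\ell_2$ has squared norm $(50\alpha_1+2\alpha_2)/256=1$, and $\det(\Gamma_o)^2=\alpha_1\alpha_2/16=1$. Thus $\ell_2\otimes N$ and the projection of $\Gamma_o\otimes N$ orthogonal to it are both isometric to $N$. So $\Gamma_o\otimes N$ is sparse.

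In $\Gamma_e$, the vectors $p_1=\ell_1-\ell_3$ and $p_2=\ell_1+\ell_3$ are orthogonal, with squared norms $\alpha_1/2$ and $\alpha_2/2$. We have
\[
\Gamma_e\otimes N=\big\{\tfrac12(p_1\otimes x_1+p_2\otimes x_2):\ x_1,x_2\in N,\ x_1-x_2\in2N\big\}.
\]
Let $P$ be the sublattice given by Theorem~\ref{thm:SG}(i). It is invariant under the reflection $p_1\mapsto-p_1$. Its span therefore has the form $(p_1\otimes W_1)\oplus(p_2\otimes W_2)$, where $W_i$ is spanned by $N_i=N\cap W_i$. Let $r_i$ be the rank of $N_i$. As $P$ is primitive, it contains $P_0=(p_1\otimes N_1)\oplus(p_2\otimes N_2)$.

For $i=1,2$, the homomorphism $P\to N_i/2N_i$ given by $x_i$ has kernel $P_0$, because $x_1\in2N$ if and only if $x_2\in2N$. So $[P:P_0]\le2^{\min\{r_1,r_2\}}$. Since $N$ is sparse,
\[
\det(P)^2\ge(\alpha_1/2)^{r_1}(\alpha_2/2)^{r_2}\,4^{-\min\{r_1,r_2\}}\ge1 .
\]
The last step uses $\alpha_i/2>1$ and $\alpha_1\alpha_2/4=4$. By the choice of $P$, the lattice $\Gamma_e\otimes N$ is sparse.
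\end{proof}

The next lemma shows that no other allocation of variance has a smaller exponential rate.

\begin{lemma}\label{lem:uncorr}
Let $A=L_d$. If $z$ is admissible and its covariance $\Sigma$ is diagonal, then $\tr(\Sigma)/n\ge\theta^d/(2\pi e)$.
\end{lemma}
\begin{proof}
Put $t=(\alpha_1-\alpha_2)/(25\alpha_1-\alpha_2)\in(0,\frac1{25})$, $w_1=1-25t$, $w_2=1-t$, and $W=\diag(w_1,w_2,w_2,w_1)$. Then $X=256t\,\ell_2\ell_2^t+W$ has unit diagonal. Since $w_1\alpha_1=w_2\alpha_2$,
\begin{equation}\label{eq:dual}
16\sqrt{w_1w_2}=2(w_1\alpha_1+w_2\alpha_2)=4\theta-256t .
\end{equation}

For $I\subseteq\{1,\dots,d\}$, let $R_I$ be the Kronecker product with factor $\ell_2$ at the positions in $I$ and the $4\times4$ identity elsewhere. Put $j=d-|I|$ and $k=4^j$. The columns of $R_IL_j^t$ are distinct rows of $L_d$, with the convention $L_0=1$. By \eqref{eq:Ldata}, $|\det L_j|^{2/k}=4^{-j}$. Lemma~\ref{lem:det} therefore gives $\det(R_I^t\Sigma R_I)^{1/k}\ge4^j/(2\pi e)$. By the inequality of arithmetic and geometric means,
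\[
\tr(W^{\otimes j}R_I^t\Sigma R_I)\ge k\det(W^{\otimes j})^{1/k}\det(R_I^t\Sigma R_I)^{1/k}\ge\frac{(16\sqrt{w_1w_2})^j}{2\pi e}.
\]
As $\Sigma$ is diagonal, $\tr\Sigma=\tr(X^{\otimes d}\Sigma)$. Expanding the Kronecker power and using \eqref{eq:dual},
\[
\tr\Sigma=\sum_I(256t)^{|I|}\tr\big(W^{\otimes(d-|I|)}R_I^t\Sigma R_I\big)\ge\frac{(256t+16\sqrt{w_1w_2})^d}{2\pi e}=\frac{(4\theta)^d}{2\pi e}.\qedhere
\]
\end{proof}

\section{The Cost of Independence}\label{sec:cost}
We now combine the lemmas, beginning with independent errors produced by the encoder.

\begin{theorem}\label{thm:ind}
Under Assumption~\ref{ass}, suppose $m\ge1$ rows of $A$ have all entries of magnitude at most $\mu$. Then
\[
\frac{\ln^2m}{5000\,n\mu^2}\ \le\ \Vpre{ind}\ \le\ \frac23(\ln n+2)\ln(6n)\,\|B\|_2^2 .
\]
\end{theorem}
\begin{proof}
An empty box satisfies the hypothesis of Lemma~\ref{lem:lower} for these rows, with $J=\lfloor\log_2m\rfloor$. Comparison with an integral gives $\sum_{j=0}^J\ln(m/2^j)\ge\ln^2m/(2\ln2)$. The lower bound follows from Lemma~\ref{lem:box}, since $16\cdot224\cdot2\ln2<5000$.

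For the upper bound, take $D=\ln(6n)\|B\|_2^2\,I$. Since $\|k\|_2\le\|B\|_2\|A^tk\|_2$, the sum in \eqref{eq:theta} is at most
\[
\Big(\sum_{l\in\Z}(6n)^{-l^2}\Big)^n-1\le\Big(1+\frac2{6n-1}\Big)^n-1\le e^{2/5}-1<\frac12 .
\]
Apply Lemma~\ref{lem:upper}.
\end{proof}

The obstacle to i.i.d.\ errors, and to correction in the decoder, is the coefficient that stores the block mean.

\begin{theorem}\label{thm:iid}
Under Assumption~\ref{ass}, let $\tau=\|B\|_1$. Suppose every entry of the first row of $A$ is $1/\tau$ and every entry of the first column of $B$ is $\tau/n$. Then
\begin{itemize}
\item[(i)] $\tau^2/12\le\Vpre{iid}\le\tau^2/4$;
\item[(ii)] $\tau^2/16\le\Vpost{ind}\le\Vpost{iid}\le C(\tau^2+\|B\|_2^2\ln n)$;
\item[(iii)] no postcompression scheme has errors that are both independent and bounded.
\end{itemize}
\end{theorem}
\begin{proof}
(i) At $k$ times the first row, admissibility gives $\phi_{z_1}(k/\tau)^n=0$ for every integer $k\ne0$. So $z_1/\tau$ is uniform modulo one and, as in Lemma~\ref{lem:det}, has variance at least $\frac1{12}$. Conversely, every nonzero $y\in\Lambda^*$ satisfies $1\le\|B^ty\|_\infty\le\tau\|y\|_\infty$. Thus i.i.d.\ errors with density $f_{1/\tau}$ are admissible.

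(ii) Because $u_1$ is uniform, $\phi_{Bu}$ vanishes on the hyperplane $\mathcal H=\{y:\sum_iy_i=n/\tau\}$. By Lemma~\ref{lem:laws}(ii), so does $\phi_z$. If the errors are independent with variances $\sigma_i^2$, the box with $a_i=1/(4\sigma_i)$ misses $\mathcal H$, by Lemma~\ref{lem:scalar}. Hence $\frac1n\sum_ia_i\le1/\tau$, and Jensen's inequality gives $V\ge\frac1{16n}\sum_ia_i^{-2}\ge\tau^2/16$. The upper bound is Lemma~\ref{lem:post}.

(iii) If $z_i$ is bounded, then $\phi_{z_i}$ is entire and has countably many zeros. Independence would then cover $\mathcal H$ by countably many sets $\mathcal H\cap\{y_i=t\}$, each of measure zero in $\mathcal H$.
\end{proof}

Corollary~\ref{cor:main} is the table of the introduction. It applies with $\kappa=2$ to the discrete cosine transform and with $\kappa=1$ to the Walsh--Hadamard transform.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, let $A$ be orthonormal, with a constant first row and entries of magnitude at most $\sqrt{\kappa/n}$. Then
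\[
\frac{\ln^2n}{5000\,\kappa}\le\Vpre{ind}\le C\ln^2n,\qquad \frac n{12}\le\Vpre{iid}\le\frac n4,\qquad \Vpost{ind}\asymp\Vpost{iid}\asymp n .
\]
\end{corollary}
\begin{proof}
We may take the first row positive. Then $\|B\|_2=1$, and $\tau=\sqrt n$ by the Cauchy--Schwarz inequality. Apply Theorem~\ref{thm:ind} with $m=n$, and Theorem~\ref{thm:iid}.
\end{proof}

The bound $n/12$ is attained for the Walsh--Hadamard transform. There $\Lambda^*\subset n^{-1/2}\Z^n$, so i.i.d.\ errors uniform on $[-\sqrt n/2,\sqrt n/2]$ are admissible.

Finally, Theorem~\ref{thm:approx} shows how the cost grows from $\log n$ to $\log^2n$ as the tolerance for dependence shrinks.

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass}, let $n\ge4$ and $S\ge1$, and let $A$ be orthonormal with entries of magnitude at most $\sqrt{\kappa/n}$. Let $V_S$ be the infimum of $V$ over precompression schemes whose error distribution is within total variation distance $n^{-S}$ of the product of its marginals. Then, up to factors that depend only on $\kappa$, $V_S$ equals $\ln n\cdot\ln(1+\min\{S,n\})$.
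\end{theorem}
\begin{proof}
\emph{Lower bound.} Take such a scheme, with variances $\sigma_i^2$. Admissibility gives
\begin{equation}\label{eq:small}
\prod_i|\phi_{z_i}(y_i)|\le2n^{-S}\le n^{-S/2}\qquad(y\in\Lambda^*\setminus\{0\}).
\end{equation}
If $32\pi^2\kappa V\ge\sqrt S\ln n$, we are done, since $\sqrt S\ge\ln(1+S)$. Otherwise let $a_i=1/(2\pi\sigma_i)$, $T=\min\{S,n\}$, and $J=\lfloor\frac14\log_2T\rfloor$. A vector $y=A^tk$ with $k\in\Z^n$ and $0<\|k\|_1\le2^{J+1}$ has $y_i^2\le4\kappa\sqrt S/n$. If it lay in $Q(a)$, Lemma~\ref{lem:scalar} would give
\[
\prod_i|\phi_{z_i}(y_i)|\ge e^{-16\pi^2\kappa\sqrt S\,V}>n^{-S/2},
\]
contradicting \eqref{eq:small}. So Lemma~\ref{lem:lower} applies and gives $896\pi^2\kappa V\ge\frac34(J+1)\ln n$. It remains to note that $J+1\ge\frac15\log_2(1+T)$.

\emph{Upper bound.} For $S\ge n$, use Theorem~\ref{thm:ind}. Otherwise put $K=\ln(6n)$ and $D=KI$. Then \eqref{eq:theta} holds, and we draw the widths \eqref{eq:widths} with $\lambda=K$. Call an index $i$ \emph{narrow} if $a_i\le a_*:=S\sqrt{\kappa/n}$. Stopping the integral in \eqref{eq:cost} at $Ka_*^2$ shows that some empty box satisfies
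\[
\frac1n\sum_{i\ \mathrm{narrow}}a_i^{-2}\le\frac83K\big(1+\ln(2\kappa S^2)\big).
\]
Let $Z$ have independent coordinates, each a centered Gaussian of variance $3K/(2\pi^2)$ plus, for narrow $i$, an independent variable with density $f_{a_i}$.

If $y=A^tk\in\Lambda^*$ and $0<\|y\|_2^2\le S$, then $\|k\|_1\le\|k\|_2^2\le S$, so $\|y\|_\infty\le a_*$. Since the box is empty, some $i$ has $|y_i|\ge a_i$. This index is narrow, and so $\phi_Z(y)=0$. Therefore
\[
\sum_{y\in\Lambda^*\setminus\{0\}}|\phi_Z(y)|\le\sum_{y\in\Lambda^*,\ \|y\|_2^2>S}e^{-3K\|y\|_2^2}\le\delta:=\tfrac12(6n)^{-2S}.
\]
Thus $Z$ modulo $\Lambda$ has a density $\varrho$ relative to the uniform distribution, with $|\varrho-1|\le\delta$. Reweight the distribution of $Z$ by $1/\varrho$. The result is an admissible probability distribution, its second moments are at most twice those of $Z$, and it is within distance $\delta$ of the distribution of $Z$. It is then within distance $(n+1)\delta\le n^{-S}$ of the product of its own marginals. Apply Lemma~\ref{lem:laws}.
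\end{proof}

\section{Independent Errors in ZFP}\label{sec:zfp}
We first settle the variant proposed in \cite{FL}, and then the transform that ZFP uses.

\begin{theorem}\label{thm:variant}
Under Assumption~\ref{ass}, for $A=\bar L_d$ and $d\ge1$,
\[
\Vpre{ind}\asymp d^2\,4^d,\qquad \frac{16^d}{12}\le\Vpre{iid}\le\frac{16^d}4,\qquad \Vpost{ind}\asymp\Vpost{iid}\asymp16^d .
\]
\end{theorem}
\begin{proof}
The $2^d$ Kronecker products of $\ell_1$ and $\ell_3$ are rows of $\bar L_d$ with entries $\pm4^{-d}$. Apply Theorem~\ref{thm:ind} with $m=2^d$, $\mu=4^{-d}$, and $\|B\|_2^2=4^d$. Then apply Theorem~\ref{thm:iid} with $\tau=4^d$.
\end{proof}

\begin{theorem}\label{thm:zfp}
Under Assumption~\ref{ass}, for $A=L_d$, $d\ge1$, and $\theta$ as in \eqref{eq:alpha},
\begin{itemize}
\item[(i)] $\Vpre{white}=\frac1{12}\big(\frac{64}{13}\big)^d$ and $\Vpost{white}=\frac1{12}\big(\frac{33+\sqrt{65}}8\big)^d$;
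\item[(ii)] $\theta^d/(2\pi e)\le\Vpre{ind}\le Cd^3\theta^d$;
\item[(iii)] $16^d/12\le\Vpre{iid}\le16^d/4$;
\item[(iv)] $16^{d-1}\le\Vpost{ind}\le\Vpost{iid}\le C\,16^d$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The dual vector $\ell_2^{\otimes d}$ has squared norm $(13/64)^d$, so Lemma~\ref{lem:det} gives the lower bound on $\Vpre{white}$. For the upper bound we use the error of Babai's nearest-plane rounding \cite{babai}. Let $T$ be the $4\times4$ identity with entry $(4,2)$ replaced by $-\frac2{13}$. The columns of $L^{-1}T$ are orthogonal, with squared norms $4,\frac{64}{13},4,\frac{13}4$. Put $z'=(L^{-1}T)^{\otimes d}u$.

For $y=L_d^tk$ with $k\in\Z^n\setminus\{0\}$, we have $y^tz'=k^tT^{\otimes d}u$. As $T^{\otimes d}$ is unit lower triangular, $k^tT^{\otimes d}$ has a nonzero integer entry at the last nonzero position of $k$. So $\phi_{z'}(y)=0$, and $z'$ is admissible. The largest eigenvalue of its covariance is $\frac1{12}(64/13)^d$. Adding an independent Gaussian raises the other eigenvalues to this value and preserves admissibility.

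For postcompression, Lemma~\ref{lem:laws}(ii) shows that the covariance $\sigma^2I$ is attainable exactly when $\sigma^2\ge\|B\|_2^2/12$. Now use \eqref{eq:Ldata}.

(ii) The lower bound is Lemma~\ref{lem:uncorr}. By Lemma~\ref{lem:sparse} and Theorem~\ref{thm:RS}, the diagonal matrix $D=100\pi(2d+2)^2D_*^{\otimes d}$ satisfies \eqref{eq:theta}. Since $\tr(D_*^{\otimes d})/n=\theta^d$, Lemma~\ref{lem:upper} gives the upper bound.

(iii), (iv) Apply Theorem~\ref{thm:iid} with $\tau=4^d$ and $\|B\|_2^2<6^d$.
\end{proof}

Making the rows orthogonal thus leaves the order $16^d$ for i.i.d.\ errors unchanged. For both transforms, Theorem~\ref{thm:iid}(iii) rules out bounded independent errors from the decoder alone. The encoder can achieve them. Indeed, $16^d\Z^n\subset\Lambda$, so we may reduce each $z_i$ modulo $16^d$ to its representative of least magnitude. This preserves admissibility, independence, and equality of distributions, and it does not increase $V$.

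\section{Numerical Values}\label{sec:numbers}
Table~\ref{tab:values} evaluates the explicit bounds of Theorem~\ref{thm:zfp} for $d\le4$. The entries come from the formulas and are not experimental.

\begin{table}[h]
\centering
\caption{Least mean square error for $L_d$, as a multiple of the value $\frac1{12}(65/16)^d$ given by the rounding of \cite{FL}.}\label{tab:values}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $d=1$ & $d=2$ & $d=3$ & $d=4$\\ \hline\hline
white, precompression & 1.21 & 1.47 & 1.78 & 2.16\\
white, postcompression & 1.26 & 1.60 & 2.02 & 2.55\\
independent, postcompression (lower bound) & 2.95 & 11.6 & 45.8 & 180\\
i.i.d., either class (lower bound) & 3.93 & 15.5 & 61.0 & 240\\
i.i.d., precompression (upper bound) & 11.9 & 46.6 & 184 & 722\\ \hline
\end{tabular}
\end{table}

Keeping one more bit plane halves $\Delta$ and so divides the mean square error by four. For $d\le4$, the lower bound for i.i.d.\ errors exceeds $4^{d-1}$ and the upper bound is below $4^{d+1}$. To match the accuracy of rounding, a scheme with i.i.d.\ errors therefore needs at least $d$ additional bit planes, and a precompression scheme with $d+1$ additional planes exists.

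\section{Conclusion}\label{sec:conclusion}
In this paper, we determined how far the error corrections of \cite{FL} can be carried toward independence when the transform and the step are fixed. For ZFP, whiteness has a modest and exactly known cost, while i.i.d.\ errors cost about one bit plane per dimension. The cause is the coefficient that stores the block mean, and orthogonal rows do not remove it. Independent errors with unequal distributions are asymptotically far cheaper, but only if the encoder produces them.

These results rest on Assumption~\ref{ass}, which, like the assumptions in \cite{FL}, fails for very smooth blocks whose coefficients fall below the step. The upper bounds are existence results: we do not bound the running time or the coded length of the schemes, and they do not keep ZFP's pointwise error tolerance. The constants in Theorem~\ref{thm:ind} and Theorem~\ref{thm:zfp}(ii) are too loose to locate $\Vpre{ind}$ for $d\le4$. Finding those values, and closing the polynomial gap in Theorem~\ref{thm:zfp}(ii), remain open.

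\appendix
\section{A Slowly Varying Density}
This appendix supplies the density used in Lemma~\ref{lem:post}.

\begin{lemma}\label{lem:smooth}
For every $r>0$ there is a smooth, positive, even density $f$ with variance at most $C/r^2$ such that $|f^{(l)}|\le(r/3)^lf$ for all $l\ge0$.
\end{lemma}
\begin{proof}
Fix a smooth, real, even $\psi$ supported in $[-\frac12,\frac12]$ with $\|\psi\|_2=1$, and let $p=\phi_\psi^2$. This is an even, rapidly decreasing density. Its Fourier transform $\psi*\psi$ is smooth and supported in $[-1,1]$. Integrating by parts in the inversion formula gives
\[
(1+t^2)^3|p^{(l)}(t)|\le C(l+1)^6(2\pi)^l .
\]

Let $h$ be the density proportional to $(1+t^2)^{-2}$. Then $f_0=p*h$ is an even density with finite variance. From $1+(s\pm t)^2\le2(1+s^2)(1+t^2)$ we get
\[
\frac1{4(1+t^2)^2}\le\frac{h(s-t)}{h(s)}\le4(1+t^2)^2 .
\]
The left inequality gives $f_0\ge h/C$. The right one gives $|f_0^{(l)}|=|p^{(l)}*h|\le C(l+1)^6(2\pi)^lh$. Hence there is an absolute constant $\rho$ with $|f_0^{(l)}|\le\rho^lf_0$ for all $l\ge1$. Take $f(t)=\epsilon f_0(\epsilon t)$ with $\epsilon=r/(3\rho)$.
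\end{proof}

\end{document}
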